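# A Short Proof of the AoI and PAoI Violation Probability Formulas for the Multi-Source M/G/1/1 Preemptive System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The timeliness of a status update system is often specified by the probability that the age of information (AoI) or peak AoI (PAoI) exceeds a threshold. Zhang et al. gave formulas for these probabilities in the multi-source M/G/1/1 bufferless queue, where arrivals are Poisson, service times are independent and identically distributed, and every arrival preempts. This paper gives a short, self-contained proof of those formulas. The Laplace transform of the AoI is identified with the probability that one outcome precedes another in independent trials, and can then be read off directly. This step needs neither the system time nor the inter-departure time. A window identity explains why the AoI and the inter-departure time have the same distribution, which gives the PAoI formula. At a fixed total arrival rate, the same identity extends the convexity of the min–max rate allocation problems from exponential to general service times.

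## I. Introduction

Monitoring and control applications in the Internet of things (IoT) act on the most recent measurement they hold, so the freshness of that measurement matters. The age of information (AoI), the time since the newest received update was generated, measures this freshness [2]. When an application has a deadline, the relevant quantity is the probability that the AoI, or its peak value (PAoI), exceeds it.

A basic model has several Poisson sources sharing a bufferless server, with each new update replacing the one in service. Yates and Kaul [3] obtained its average AoI for exponential service. For general service, Najm and Telatar [4] computed the transform of the inter-departure time with a detour flow graph and deduced the average AoI and PAoI.

Other works determine the whole distribution. Single-source systems were treated by Inoue et al. [5] through sample paths and by Kesidis et al. [6] through Palm calculus. For the multi-source preemptive system, the Laplace transform (LT) of the AoI was obtained by Jiang and Miyoshi [7, Prop. 2] and by Moltafet et al. [8, Thm. 2]. Zhang et al. [1] derived the violation probabilities and densities in the time domain, and optimized the arrival rates for exponential service. More general preemption rules have since been analyzed, for example in [9].

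### A. Motivations and Novelty

The main result of [1], its Theorem 2, states that the AoI of source $i$ has a density whose LT is

$$
\frac{\lambda_i L_S(\lambda+s)}{\lambda_i L_S(\lambda+s)+s}. \tag{1}
$$

Here $\lambda_i$ is the rate of source $i$, $\lambda$ is the total rate, and $L_S$ is the LT of the service time.

The proofs in [1], [7], [8] share three ingredients: the law of the system time, the law of the inter-departure time, and a formula converting these into the law of the AoI.

- In [1], the two laws are taken from [4]. The time spent above the threshold in one cycle is then averaged, differentiated and transformed.
- In [8], the conversion formula is taken from [5], after an ergodicity check.
- The proof in [7], the shortest complete one known to us, uses Palm inversion, Neveu's exchange formula and two nested geometric series.

In each case, the AoI and the inter-departure time turn out to have the same law through an algebraic cancellation.

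Our proof of (1) needs none of the three ingredients. Expression (1) has the form $\alpha/(\alpha+\beta)$, which is the probability that an outcome of probability $\alpha$ precedes a disjoint outcome of probability $\beta$ in repeated independent trials. We exhibit the trials.

The underlying tools are not new. Interpreting an LT through an auxiliary Poisson process is van Dantzig's method of collective marks; see Runnenburg [10]. Talak et al. [11] obtained the single-source average age from a recursion that compares each service time with the following inter-arrival time. Looking backward from the observation time has also been used for other AoI models [12], [13]. Our step is to merge the auxiliary points with the arrivals *before* making the comparison, so that no recursion is left to solve.

### B. Contributions and Organization

- We prove the AoI formula [1, Thm. 2] directly from elementary properties of the Poisson process. The service time may have any distribution on $(0,\infty)$.
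- We show without calculation that the inter-departure time has the law of the AoI, and deduce the PAoI formula [1, Thm. 1]. Both violation probabilities are also shown to be almost sure long-run frequencies.
- For a fixed total rate, we prove that the allocation problems of [1] are convex for every such service distribution. If each threshold satisfies a mild attainability condition, the optimum is unique and equalizes the violation probabilities.

Section II describes the model. Section III proves the general formulas, and Section IV specializes them to exponential service. Section V treats rate allocation, and Section VI concludes.

## II. System Model

Sources $i=1,\dots,N$ generate updates according to independent Poisson processes of rates $\lambda_i>0$, and $\lambda=\sum_i\lambda_i$. The service times are independent and identically distributed (i.i.d.) and independent of the arrivals. A generic service time $S$ has an arbitrary law $F_S$ on $(0,\infty)$, and $L_S(s)=\mathbb E[e^{-sS}]$. We call the arrival times, together with their sources and service times, the *input*.

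Each update enters service on arrival, and any update then in service is discarded. Hence **an update is received if and only if its service time is at most the gap to the next arrival.** Ties have probability zero and are ignored. The steady state is obtained by letting the input run over the whole real line.

The AoI of source $i$ is $\Delta_i(t)=t-U_i(t)$, where $U_i(t)$ is the arrival time of the latest source-$i$ update received by time $t$. We set $\Delta_i(t)=\infty$ if there is no such update. The law of $\Delta_i(t)$ does not depend on $t$.

Number the received source-$i$ updates that arrive after time $0$ by $k=1,2,\dots$. Let $t_{i,k}$ and $t'_{i,k}$ be their arrival and reception times. The system time, inter-departure time and PAoI are

$$
T_{i,k}=t'_{i,k}-t_{i,k},\qquad Y_{i,k+1}=t'_{i,k+1}-t'_{i,k},\qquad \Delta^{\mathrm P}_{i,k}=T_{i,k}+Y_{i,k+1}.
$$

**Definition 1.** For thresholds $w,p>0$, the violation probabilities are

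$$
P_i^{\mathrm A}(w)=\Pr\{\Delta_i(t)>w\},\qquad P_i^{\mathrm P}(p)=\Pr\{\Delta^{\mathrm P}_{i,k}>p\}.
$$

Theorem 2 will show that the second does not depend on $k$.

We use two standard facts about Poisson processes.

- **(F1)** Merging independent Poisson processes gives a Poisson process with the summed rate. The types of its points are i.i.d., with probabilities proportional to the rates, and are independent of the positions. Starting from a fixed time, the successive gaps in either direction are i.i.d. exponential with the summed rate.
- **(F2)** The law of the input is shift invariant, and its restrictions to disjoint intervals are independent. After a finite stopping time, the input is distributed as after time $0$ and is independent of the past.

## III. Violation Probabilities in the M/G/1/1 System

We begin with the AoI, because the PAoI formula will be deduced from it.

### A. Violation Probability of AoI

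**Theorem 1** ([1, Thm. 2]). *In the system of Section II, $\Delta_i(t)$ is almost surely finite and has a density $f_{\Delta_i}$. For every $w>0$,*

$$
P_i^{\mathrm A}(w)=1-\int_0^w f_{\Delta_i}(x)\,\mathrm dx,\qquad
f_{\Delta_i}=L^{-1}\!\left[\frac{\lambda_i L_S(\lambda+s)}{\lambda_i L_S(\lambda+s)+s}\right],
$$

*where $L^{-1}$ denotes the inverse LT.*

*Proof.* Fix $t$ and $s>0$. Add an independent Poisson process of rate $s$, whose points we call *probes*. Probes have no effect on the queue. The time $V$ from the last probe before $t$ until $t$ is exponential with rate $s$ and independent of $\Delta_i(t)$. Therefore

$$
\mathbb E\big[e^{-s\Delta_i(t)}\big]=\Pr\{\Delta_i(t)<V\}.
$$

List the arrivals and probes before $t$ together, going backward, as $\tau_1>\tau_2>\cdots$, and put $\tau_0=t$. Call point $n$ a *hit* if it is a source-$i$ update whose service time is at most $\tau_{n-1}-\tau_n$. By (F1), these gaps are i.i.d. exponential with rate $\lambda+s$, so a service time fits into its gap with probability $\mathbb E[e^{-(\lambda+s)S}]$. The points thus form i.i.d. trials, in which a hit and a probe have the respective probabilities

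$$
\alpha=\frac{\lambda_i}{\lambda+s}\,L_S(\lambda+s),\qquad \beta=\frac{s}{\lambda+s}.
$$

Suppose that none of the points $1,\dots,n$ is a probe. Then $\tau_{n-1}$ is the next arrival after $\tau_n$, or is $t$ itself if $n=1$. So point $n$ is a hit exactly when it is a source-$i$ update received by time $t$. Hence $\Delta_i(t)<V$ if and only if the list has a hit before its first probe, and

$$
\mathbb E\big[e^{-s\Delta_i(t)}\big]=\frac{\alpha}{\alpha+\beta}
=\frac{\lambda_i L_S(\lambda+s)}{\lambda_i L_S(\lambda+s)+s}.
$$

This tends to $1$ as $s\downarrow0$, so $\Delta_i(t)$ is almost surely finite. It has a density because $t-\Delta_i(t)$ is an arrival time, and a fixed set of Lebesgue measure zero almost surely contains no arrival. Uniqueness of the LT identifies the density. ∎

*Remark 1.* The proof never refers to the service times of the other sources. It therefore also covers source-dependent service laws, as in [7, Prop. 2], with $L_S$ taken to be the transform for source $i$.

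### B. Violation Probability of PAoI

Let $M_i(a,b)$ be the number of source-$i$ updates that both arrive and are received in $[a,b]$. Earlier arrivals cannot affect an update, so $M_i(a,b)$ depends only on the input in $[a,b]$. The definition of the AoI gives the *window identity*

$$
\{\Delta_i(t)>x\}=\{M_i(t-x,t)=0\}. \tag{2}
$$

The server is empty just after a reception. Thus, for $d=t'_{i,k}$,

$$
\{Y_{i,k+1}>x\}=\{M_i(d,d+x)=0\}. \tag{3}
$$

These are the same condition on two windows of the same length. This explains the equality of distributions noted in [1, Remark 1], which is part of the following lemma.

**Lemma 1.** *For every $k\ge1$, the variables $T_{i,k}$ and $Y_{i,k+1}$ are independent, $Y_{i,k+1}$ has the density $f_{Y_i}=f_{\Delta_i}$, and*

$$
\Pr\{T_{i,k}\in\mathrm du\}=\frac{e^{-\lambda u}F_S(\mathrm du)}{L_S(\lambda)}. \tag{4}
$$

*Proof.* See Appendix A. ∎

**Theorem 2** ([1, Thm. 1]). *In the system of Section II, for every $k\ge1$ and $p>0$,*

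$$
P_i^{\mathrm P}(p)=1-\frac1{L_S(\lambda)}\int_0^p f_{Y_i}(y)\int_{(0,\,p-y]}e^{-\lambda u}F_S(\mathrm du)\,\mathrm dy .
$$

*The PAoI has the density*

$$
f_{\Delta_i^{\mathrm P}}(x)=\frac1{L_S(\lambda)}\int_{(0,\,x]}e^{-\lambda u}f_{Y_i}(x-u)\,F_S(\mathrm du)
$$

*for $x\ge0$, and zero for $x<0$.*

*Proof.* By Lemma 1, the law of $T_{i,k}+Y_{i,k+1}$ is the convolution of (4) with $f_{Y_i}$. ∎

When $S$ has a density, substituting $F_S(\mathrm du)=f_S(u)\,\mathrm du$ gives the expressions in [1].

### C. Long-Run Violation Frequencies

In [1], the AoI violation probability is also interpreted as a fraction of time. The window identity justifies this interpretation.

**Proposition 1.** *For fixed $w,p>0$, almost surely,*

$$
\lim_{t\to\infty}\frac1t\int_0^t\mathbf 1\{\Delta_i(u)>w\}\,\mathrm du=P_i^{\mathrm A}(w),\qquad
\lim_{n\to\infty}\frac1n\sum_{k=1}^n\mathbf 1\{\Delta^{\mathrm P}_{i,k}>p\}=P_i^{\mathrm P}(p).
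$$

*The same limits hold if the system is started at time $0$ in an arbitrary state.*

*Proof.* See Appendix B. ∎

## IV. Violation Probabilities in the M/M/1/1 System

The closed forms of [1] follow by substitution.

**Corollary 1.** *Let $S$ be exponential with rate $\mu$, and exclude the case $\lambda_i=\lambda=\mu$. Let $a,b$ be the roots of $s^2+(\lambda+\mu)s+\lambda_i\mu$. Then*

$$
P_i^{\mathrm A}(w)=\frac{ae^{bw}-be^{aw}}{a-b},\qquad
P_i^{\mathrm P}(p)=e^{-(\lambda+\mu)p}+\frac{\lambda+\mu}{a-b}\big(e^{ap}-e^{bp}\big).
$$

*Proof.* The discriminant $(\lambda-\mu)^2+4(\lambda-\lambda_i)\mu$ is positive, so the roots are distinct, and both are negative. Expression (1) equals $ab/((s-a)(s-b))$. This is the LT of $ab(e^{ax}-e^{bx})/(a-b)$, whose integral over $(w,\infty)$ is the first formula.

By (4), $T_{i,k}$ is exponential with rate $\nu=\lambda+\mu=-(a+b)$. Lemma 1 gives

$$
P_i^{\mathrm P}(p)=e^{-\nu p}+\int_0^p\nu e^{-\nu(p-x)}P_i^{\mathrm A}(x)\,\mathrm dx
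=e^{-\nu p}+\frac{\nu e^{-\nu p}}{a-b}\big(e^{-bp}-e^{-ap}\big),
$$

which is the second formula. ∎

## V. Optimizing Overall Timeliness

Fix the total rate $\lambda$, the common service law $F_S$, and thresholds $w_i,p_i>0$. The two allocation problems of [1] are

$$
\min\ \max_i P_i^{\mathrm A}(w_i)\qquad\text{and}\qquad \min\ \max_i P_i^{\mathrm P}(p_i), \tag{5}
$$

where the minima are over $\lambda_1,\dots,\lambda_N>0$ with $\sum_i\lambda_i=\lambda$. Their convexity is proved in [1] for exponential service, by differentiating the closed forms. The window identity gives it for every service law.

Let $M(x)=\sum_jM_j(0,x)$, with $M(x)=0$ for $x<0$. Let $T$ have the law (4) and be independent of the input.

**Proposition 2.** *The laws of $M(w_i)$ and $M(p_i-T)$ do not depend on the allocation. With the convention $0^0=1$,*

$$
P_i^{\mathrm A}(w_i)=\mathbb E\Big[\big(1-\tfrac{\lambda_i}{\lambda}\big)^{M(w_i)}\Big],\qquad
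P_i^{\mathrm P}(p_i)=\mathbb E\Big[\big(1-\tfrac{\lambda_i}{\lambda}\big)^{M(p_i-T)}\Big]. \tag{6}
$$

*At fixed $\lambda$, each is a convex, nonincreasing function of $\lambda_i$ alone. Both problems in (5) are therefore convex.*

*Proof.* Whether an update is received depends only on the arrival and service times, whose joint law is determined by $\lambda$ and $F_S$. The law (4) is also determined by $\lambda$ and $F_S$.

By (F1), given the arrival and service times, each of the $M(x)$ updates belongs to source $i$ independently with probability $\lambda_i/\lambda$. Identity (2) now gives the first formula. The second follows from Lemma 1 by conditioning on the system time.

Finally, $(1-z/\lambda)^m$ is convex and nonincreasing in $z\in[0,\lambda]$ for every integer $m\ge0$. Expectations preserve both properties, maxima preserve convexity, and the feasible set is convex. ∎

**Proposition 3.** *For the AoI problem, assume $\Pr\{S<w_i\}>0$ for all $i$. For the PAoI problem, assume $\Pr\{S<p_i/2\}>0$ for all $i$. Then exactly one feasible allocation makes the $N$ violation probabilities equal, and it is the unique optimum.*

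*Proof.* See Appendix C. ∎

Both assumptions hold automatically for exponential service, so Propositions 2 and 3 contain Propositions 1–3 of [1].

## VI. Conclusion

In the multi-source M/G/1/1 preemptive system, the LT of the AoI is the probability that a hit precedes a probe in i.i.d. trials. This proves the AoI formula without any analysis of departures. Because a violation depends only on the input in a finite window, the PAoI formula, the long-run frequencies and the convexity of rate allocation at fixed total rate also follow for general service times.

## Appendix

### A. Proof of Lemma 1

By (F1), the triples (source, service time, gap to the next arrival) of the updates arriving after time $0$ are i.i.d., and the gap is exponential with rate $\lambda$. The received source-$i$ updates are those whose triple has source $i$ and service time at most the gap. This condition has probability $\lambda_iL_S(\lambda)/\lambda>0$. Hence infinitely many triples satisfy it, and the $k$th such triple has the law of one triple conditioned on it. A service time $u$ fits into the gap with probability $e^{-\lambda u}$, which gives (4).

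The time $d=t'_{i,k}$ is a finite stopping time, since $\{d\le t\}=\{M_i(0,t)\ge k\}$. The input up to $d$ determines $T_{i,k}$. By (3) and (F2), $Y_{i,k+1}$ is independent of $T_{i,k}$, and

$$
\Pr\{Y_{i,k+1}>x\}=\Pr\{M_i(0,x)=0\}=\Pr\{\Delta_i(t)>x\}.
$$

The last equality follows from (2) and shift invariance. ∎

### B. Proof of Proposition 1

For $n\ge1$, let

$$
Z_n=\int_{nw}^{(n+1)w}\mathbf 1\{\Delta_i(u)>w\}\,\mathrm du .
$$

Then $0\le Z_n\le w$ and $\mathbb E[Z_n]=wP_i^{\mathrm A}(w)$. By (2), $Z_n$ depends only on the input in $[(n-1)w,(n+1)w]$. By (F2), the even-indexed terms are i.i.d., and so are the odd-indexed terms. The strong law of large numbers, applied to both subsequences, gives the first limit. The initial interval and the final incomplete interval contribute at most $2w$ to the integral.

The first $k$ peaks are determined by the input up to the stopping time $t'_{i,k+1}$, whereas $\Delta^{\mathrm P}_{i,k+2}$ is determined by the input seen from that time onward. By (F2) and Theorem 2, the even-indexed peaks are i.i.d., and so are the odd-indexed peaks. The strong law gives the second limit.

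The variables $Z_n$ and $\Delta^{\mathrm P}_{i,k}$ depend only on the input after time $0$, so the initial state is irrelevant. ∎

### C. Proof of Proposition 3

For the problem under consideration, let $g_i(\lambda_i)$ be the corresponding expectation in (6). It is continuous on $[0,\lambda]$ by bounded convergence, and $g_i(0)=1$. It is strictly decreasing provided that the exponent is positive with positive probability.

If $\Pr\{S<x\}>0$, then with positive probability exactly one update arrives in $[0,x]$ and it finishes by time $x$. Thus $\Pr\{M(x)\ge1\}>0$. For the AoI, take $x=w_i$. For the PAoI, take $x=p_i/2$, and note that the independent event $\{T<p_i/2\}$ has positive probability by (4). In both cases, every $g_i$ is strictly decreasing.

Let $c_0=\max_i g_i(\lambda)<1$. On $[c_0,1]$, the function $c\mapsto\sum_i g_i^{-1}(c)$ is continuous and strictly decreasing, from a value at least $\lambda$ to $0$. It therefore equals $\lambda$ at exactly one point $c^*$, and $c^*<1$. The rates $\lambda_i^*=g_i^{-1}(c^*)$ are positive and form the unique equalizing allocation.

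Any other feasible allocation has $\lambda_j<\lambda_j^*$ for some $j$. As in the proof of [1, Prop. 3], its objective is then at least $g_j(\lambda_j)>c^*$. ∎
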